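\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\SO}{\mathrm{SO}}

\title{Weakly Secure Distributed Multi-User Secret Sharing by Telescoping Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dealer writes data to $n$ storage nodes so that each of $m$ users recovers its own secret in $\F_q$ from the nodes it can access, while learning nothing about any single other secret. Soleymani and Mahdavifar proved, under conditions on $q$, that $m$ stored symbols suffice if the access sets are pairwise incomparable and include the $n$ cyclic intervals of some length $k<n$. They also proved that, for $m=\binom nk$ with $1\le k\le n/2$, the total download can be minimized at the same time. We give a short, self-contained proof of both statements. The encoder is a closed formula obtained from one telescoping sum, and the proof uses no interpolation, determinants, or matchings. The only condition on the field is $(q-1)\nmid k$, which is weaker than the original conditions. A separate argument, based on Hall's theorem, shows that a suitable access structure attains both optima whenever $q\ge3$ and $2\le m\le\binom n{\lfloor n/2\rfloor}$. This last statement fails for $q=2$.
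\end{abstract}

\begin{IEEEkeywords}
Secret sharing, distributed storage, weak secrecy, Sperner families
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{ecret} sharing \cite{shamir,blakley} splits a secret into pieces from which only designated groups can learn it. Soleymani and Mahdavifar \cite{SM} studied a version for distributed storage, in which many users read overlapping sets of servers and each user is entitled to a different secret. Sharing the secrets separately multiplies the amount of stored data. The main theorem of \cite{SM} says that, if secrecy is required for one secret at a time, this redundancy can be removed entirely, and that for suitable parameters this costs nothing in download. The purpose of this paper is to prove that theorem simply.

\subsection{System Model}

We use the model and terminology of \cite{SM}. Write $[n]=\{1,\dots,n\}$. There are $n$ storage nodes and $m\ge2$ users. The secrets $s_1,\dots,s_m$ are independent and uniform in $\F_q$.

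\begin{definition}
A \emph{distributed secret sharing protocol} (DSSP) consists of:
\begin{enumerate}
\item[i)] an \emph{access structure}, that is, sets $A_1,\dots,A_m\subseteq[n]$, where user $j$ can read the nodes in $A_j$;
\item[ii)] an encoder, possibly randomized, that maps the secrets to symbols of $\F_q$ stored on the nodes;
\item[iii)] for each user $j$, a fixed list of $c_j$ symbols to be downloaded from nodes in $A_j$, and a decoder that computes $s_j$ from them.
\end{enumerate}
It is \emph{weakly secure} if, for all $l\ne j$, the secret $s_j$ is independent of the joint contents of the nodes in $A_l$.
\end{definition}

The \emph{storage overhead} $\SO$ is the number of stored symbols, counting copies, divided by $m$. The stored data determine all the secrets, so $\SO\ge1$. The \emph{communication complexity} is $C=\sum_jc_j$. A weakly secure DSSP is \emph{communication-optimal} if no weakly secure DSSP with the same $n,m,q$, on any access structure, has smaller $C$. A DSSP is \emph{tight} if each user $j$ downloads exactly one symbol from every node in $A_j$, in which case $C=\sum_j|A_j|$. Finally, sets $A_1,\dots,A_m$ form a \emph{Sperner family} if $A_j\not\subseteq A_l$ for all $j\ne l$.

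\subsection{Main Results}

Let $1\le k<n$ and $(q-1)\nmid k$. For every Sperner family that contains the $n$ cyclic intervals of length $k$, we construct a tight, weakly secure DSSP with $\SO=1$ (Theorem~\ref{thm:storage}). If $k\le n/2$ and the family consists of all $k$-subsets of $[n]$, the protocol is also communication-optimal (Theorem~\ref{thm:both}).

These are Theorems 11 and 12 of \cite{SM}, with a weaker hypothesis on the field. There it is assumed that $q>\max_j|A_j|$ and that $(q-1)\nmid in$ for all $i\in[k]$, and the case $i=k$ already implies $(q-1)\nmid k$. The lower bound on $C$ behind \cite[Theorem~5]{SM} is also proved in full (Theorem~\ref{thm:lower}).

The idea is to let each of the first $n$ secrets be the sum of $k$ consecutive stored symbols, where a symbol is multiplied by a constant $a$ when its index wraps around. Neighboring sums then differ in only two terms, and adding up such differences recovers the symbols.

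Sections~\ref{sec:comm} and~\ref{sec:storage} contain the entire proof. Section~\ref{sec:all} is an extension, not needed for it, to all $q\ge3$ and $2\le m\le\binom n{\lfloor n/2\rfloor}$. We do not revisit the perfectly secure protocols or the load balancing of \cite{SM}.

\subsection{Related Works}

In \cite{SM}, the first $n$ users receive Shamir polynomials whose evaluations are forced to overlap. The resulting $kn\times kn$ system is shown to be nonsingular by computing a Vandermonde kernel, reducing to a circulant matrix, and locating the roots of its polynomial. The bound on $C$ is obtained by solving a relaxed program through its Karush--Kuhn--Tucker conditions and then rounding. We keep three things from that paper: the reduction to Sperner families, the cyclic intervals, and the layout in which every later user adds one symbol.

Khalesi, Mirmohseni, and Maddah-Ali \cite{KMM} determined the capacity region under weak secrecy for arbitrary access structures. They also overlap Shamir polynomials, and use Hall's theorem in proving that the parameters can be chosen to make their linear system nonsingular. Chigullapally \emph{et al.} \cite{CALK} apply that nonsingularity result to users who request several secrets.

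The closest work in method is that of Wu, Liu, and Kang \cite{WLK}, who treat perfect secrecy and also discuss the weak condition. They dispense with Shamir's scheme, take the stored symbols to be independent, and design the decoders first. Lemma~\ref{lem:decoders} below follows their viewpoint. Their capacity proof treats the decoding coefficients as indeterminates, shows by Hall's theorem that certain determinants are nonzero polynomials, and finds suitable values in a field with more elements than there are users. These later papers solve more general problems than ours. For the theorem of \cite{SM}, our contribution is to replace such existence arguments by explicit decoders, which are inverted by the single identity \eqref{eq:telescope}.

The combinatorics of Section~\ref{sec:comm} is classical. For $m=\binom nk$ the inequality on set sizes is the Kleitman--Milner theorem \cite{KM}. We derive it in the standard way from Lubell's argument \cite{lubell} and the convexity of $1/\binom nt$; see also \cite{GH}. The same convexity is used in \cite[Appendix~A]{SM}.

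\section{Communication-Optimal DSSP}\label{sec:comm}

Let $D_j\subseteq A_j$ be the set of nodes from which user $j$ downloads at least one symbol.

\begin{lemma}\label{lem:sperner}
In a weakly secure DSSP, $D_1,\dots,D_m$ form a Sperner family, and $C\ge\sum_j|D_j|$.
\end{lemma}

\begin{proof}
If $D_j\subseteq D_l$ with $j\ne l$, then user $l$ can compute $s_j$. The inequality holds because $c_j\ge|D_j|$.
\end{proof}

\begin{theorem}\label{thm:lower}
Write $N_t=\binom nt$. Let $1\le k\le n/2$ and $N_{k-1}\le m\le N_k$, and put
\[
\beta=\frac{m-N_{k-1}}{N_k-N_{k-1}}\,N_k .
\]
Every weakly secure DSSP satisfies
\begin{equation}\label{eq:lower}
C\ge(k-1)m+\lceil\beta\rceil .
\end{equation}
In particular, $C\ge km$ if $m=\binom nk$.
\end{theorem}

\begin{proof}
Let $f(t)=1/N_t$, and order the nodes uniformly at random. The set $D_j$ is an initial segment with probability $f(|D_j|)$. By Lemma~\ref{lem:sperner} these events are disjoint, so $\sum_jf(|D_j|)\le1$.

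The sequence $f$ is convex, because for $0<t<n$,
\begin{align*}
\frac{f(t-1)+f(t+1)}{f(t)}&=\frac{n-t+1}{t}+\frac{t+1}{n-t}\\
&\ge\frac{n-t}{t}+\frac{t}{n-t}\ge2 .
\end{align*}
Hence it lies on or above the line through its values at $k-1$ and $k$. With $\delta=f(k-1)-f(k)>0$, this says that $f(t)\ge f(k-1)-\delta(t-k+1)$ for $0\le t\le n$. Summing over $t=|D_1|,\dots,|D_m|$ and using $\sum_j|D_j|\le C$ gives
\[
1\ge mf(k-1)-\delta\bigl(C-(k-1)m\bigr).
\]
Thus the integer $C-(k-1)m$ is at least $(mf(k-1)-1)/\delta=\beta$.
\end{proof}

A tight, weakly secure DSSP with $\lceil\beta\rceil$ access sets of size $k$ and $m-\lceil\beta\rceil$ of size $k-1$ attains \eqref{eq:lower}, and is therefore communication-optimal. This is \cite[Theorem~5]{SM}.

\section{DSSP with Optimal Storage Overhead}\label{sec:storage}

\subsection{Designing the Decoders First}

Consider $m$ symbols $y=(y_1,\dots,y_m)$, each assigned to one node. We say that a linear form in $y$ \emph{involves} a symbol if the coefficient of that symbol is nonzero.

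\begin{lemma}\label{lem:decoders}
Let $A_1,\dots,A_m$ be a Sperner family, and let $L_1,\dots,L_m$ be linear forms in $y$ such that
\begin{enumerate}
\item[a)] $L_j$ involves exactly one symbol from each node in $A_j$, and no other symbols;
\item[b)] the map $L=(L_1,\dots,L_m):\F_q^m\to\F_q^m$ is injective.
\end{enumerate}
Then storing $y=L^{-1}(s_1,\dots,s_m)$ gives a tight, weakly secure DSSP with $\SO=1$.
\end{lemma}

\begin{proof}
By b), $L$ is a bijection, so $y$ is well defined and uniform on $\F_q^m$. Exactly $m$ symbols are stored. By a), user $j$ computes $s_j=L_j(y)$ from one symbol per node in $A_j$.

Let $l\ne j$, and choose a node in $A_j\setminus A_l$. The form $L_j$ involves a symbol $y_r$ on this node, which user $l$ cannot read. Given all the other symbols, $y_r$ is uniform, and hence so is $s_j$. Therefore $s_j$ is independent of everything that user $l$ can read.
\end{proof}

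\subsection{The Protocol}

Let $1\le k<n\le m$, and let $A_1,\dots,A_m$ be a Sperner family with
\begin{equation}\label{eq:intervals}
A_j=\{j,j+1,\dots,j+k-1\}\pmod n,\qquad j\in[n].
\end{equation}
Assume that $(q-1)\nmid k$, and fix a nonzero $a\in\F_q$ with $a^k\ne1$, for example a primitive element.

For $j\le n$, place $y_j$ on node $j$. For $j>n$, place $y_j$ on an arbitrary node $h(j)\in A_j$. Extend $y_1,\dots,y_n$ to an infinite sequence by
\[
x_i=y_i\quad(i\in[n]),\qquad x_{i+n}=a\,x_i\quad(i\ge1),
\]
and let $w_j=x_j+x_{j+1}+\dots+x_{j+k-1}$ for $j\ge1$. The decoders are
\begin{equation}\label{eq:decoders}
L_j(y)=
\begin{cases}
w_j,& j\le n,\\[2pt]
y_j+\sum_{i\in A_j\setminus\{h(j)\}}y_i,& j>n.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:telescope}
The map $L$ defined by \eqref{eq:decoders} is injective.
\end{lemma}

\begin{proof}
Since $w_{j+n}=a\,w_j$, the values $L_1(y),\dots,L_n(y)$ determine every $w_j$. Also, $w_{j+1}-w_j=x_{j+k}-x_j$. Hence, for $j\in[n]$,
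\begin{equation}\label{eq:telescope}
\sum_{t=0}^{n-1}\bigl(w_{j+tk+1}-w_{j+tk}\bigr)=x_{j+nk}-x_j=(a^k-1)\,y_j .
\end{equation}
As $a^k\ne1$, this determines $y_1,\dots,y_n$. For $j>n$, the value $L_j(y)$ then determines $y_j$.
\end{proof}

The proof is also the encoder. The dealer sets $w_j=s_j$ for $j\in[n]$, extends by $w_{j+n}=a\,w_j$, and reads off $y_1,\dots,y_n$ from \eqref{eq:telescope}. For $j>n$ it sets $y_j=s_j-\sum_{i\in A_j\setminus\{h(j)\}}y_i$.

\begin{example}
Take $n=5$, $k=2$, $q=5$, and $a=2$. The first five users decode by
\[
s_j=y_j+y_{j+1}\quad(1\le j\le4),\qquad s_5=y_5+2y_1 .
\]
For $j=1$, identity \eqref{eq:telescope} reads $3y_1=s_1-s_2+s_3-s_4+s_5$, and the other four symbols follow by subtraction. Give users $6,\dots,10$ the sets $\{1,3\}$, $\{2,4\}$, $\{3,5\}$, $\{4,1\}$, $\{5,2\}$, with $h(j)$ the node listed first. The storage profile is
\begin{center}
\begin{tabular}{ccccc}
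\hline
Node 1&Node 2&Node 3&Node 4&Node 5\\
\hline
$y_1$&$y_2$&$y_3$&$y_4$&$y_5$\\
$s_6-y_3$&$s_7-y_4$&$s_8-y_5$&$s_9-y_1$&$s_{10}-y_2$\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{theorem}\label{thm:storage}
Let $1\le k<n\le m$ and $(q-1)\nmid k$. For every Sperner family satisfying \eqref{eq:intervals}, the protocol above is a tight, weakly secure DSSP with $\SO=1$. It uses no external randomness.
\end{theorem}

\begin{proof}
We check the conditions of Lemma~\ref{lem:decoders}. Each $x_i$ is a nonzero multiple of the symbol among $y_1,\dots,y_n$ that lies on node $i$ modulo $n$. Since $k<n$, the terms of $w_j$ come from distinct nodes, which for $j\le n$ are exactly those of $A_j$. For $j>n$, the form $L_j$ involves $y_j$ on node $h(j)$ and $y_i$ on each other node $i\in A_j$. This gives a), and b) is Lemma~\ref{lem:telescope}.
\end{proof}

\begin{theorem}\label{thm:both}
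Let $1\le k\le n/2$, $m=\binom nk$, and $(q-1)\nmid k$. With all $k$-subsets of $[n]$ as access sets, the protocol is weakly secure, has $\SO=1$, and is communication-optimal, with $C=km$.
\end{theorem}

\begin{proof}
The $k$-subsets form a Sperner family and include the $n$ distinct intervals \eqref{eq:intervals}. By Theorem~\ref{thm:storage} the protocol is weakly secure and tight, with $\SO=1$. Thus $C=km$, which is the minimum by Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
The rule $x_{i+n}=a\,x_i$ is the constacyclic shift of coding theory. Algebraically, Lemma~\ref{lem:telescope} expresses that $X^n-a$ and $1+X+\dots+X^{k-1}$ are coprime. It takes the place of the coprimality test that ends the proof of \cite[Lemma~9]{SM}.
\end{remark}

\begin{remark}
The first $n$ symbols can be computed in $O(n)$ field operations. The relation $x_{j+k}=x_j+w_{j+1}-w_j$ gives $y_{j+k}$, with the index taken modulo $n$, as an affine function of $y_j$. Its slope is $a^{-1}$ if the index wraps around and $1$ otherwise. The map $j\mapsto j+k$ has $g=\gcd(n,k)$ cycles, each wrapping around $k/g$ times. One pass along a cycle yields an equation $y_j=a^{-k/g}y_j+b$ with $b$ known, which determines $y_j$ since $a^{k/g}\ne1$. A second pass gives the rest of the cycle. The whole encoder therefore costs $O(\sum_j|A_j|)$ operations. The encoder of \cite{SM} costs $O(n^2+\sum_j|A_j|)$, after a $kn\times kn$ matrix has been inverted.
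\end{remark}

\section{Optimal DSSP for Any Feasible Number of Users}\label{sec:all}

By Lemma~\ref{lem:sperner} and Sperner's theorem \cite{sperner}, a weakly secure DSSP has $m\le\binom n{\lfloor n/2\rfloor}$. If we give up the closed formula, Lemma~\ref{lem:decoders} yields both optima throughout this range.

We use Hall's theorem \cite{hall}: if every set $T$ of vertices on one side of a finite bipartite graph has at least $|T|$ neighbors, then some matching covers that side. The second step of the proof below is the folklore way to make a matrix with a prescribed zero pattern nonsingular; compare \cite{HS} and the use of determinants in \cite{WLK}.

\begin{theorem}\label{thm:all}
Let $q\ge3$ and $2\le m\le\binom n{\lfloor n/2\rfloor}$. For a suitable access structure, there is a weakly secure, communication-optimal DSSP with $\SO=1$.
\end{theorem}

\begin{proof}
\emph{Access structure.} Sperner families of $m$ subsets of $[n]$ exist, and their members are nonempty since $m\ge2$. Choose one that minimizes $\sum_j|A_j|$ and, subject to this, minimizes the size of $U=\bigcup_jA_j$. By Lemma~\ref{lem:sperner}, any tight, weakly secure DSSP on this family is communication-optimal.

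Suppose that some $T\subseteq U$ meets fewer than $|T|$ of the sets $A_j$. Replace those sets by distinct singletons from $T$. The remaining sets are nonempty and avoid $T$, so the family is still Sperner. Its total size has not increased, and its union has become smaller, a contradiction. Hall's theorem thus matches the nodes of $U$ to distinct users who can read them. After renumbering nodes and users, $U=[u]$ with $u\le m$, and $j\in A_j$ for all $j\in[u]$.

\emph{Decoders.} Put $h(j)=j$ for $j\le u$, and choose any $h(j)\in A_j$ for $j>u$. Place $y_j$ on node $h(j)$, and let
\[
L_j(y)=d_jy_j+\sum_{i\in A_j\setminus\{h(j)\}}y_i .
\]
The sum does not contain $y_j$, so the matrix of $L$ has diagonal $d_1,\dots,d_m$. Condition a) of Lemma~\ref{lem:decoders} holds whenever all $d_j$ are nonzero.

Let $\Delta_j$ be the leading $j\times j$ minor, with $\Delta_0=1$. Expansion along the last row gives $\Delta_j=d_j\Delta_{j-1}+e_j$, where $e_j$ is determined by $d_1,\dots,d_{j-1}$. If $\Delta_{j-1}\ne0$, only one value of $d_j$ makes $\Delta_j$ vanish, while at least two nonzero values are available. Choosing $d_1,\dots,d_m$ in turn gives $\Delta_m\ne0$, which is condition b).
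\end{proof}

The second step needs only a Sperner family with $j\in A_j$ for every node $j$ in use. The intervals \eqref{eq:intervals} provide this, so protocols with the properties stated in Theorems~\ref{thm:storage} and~\ref{thm:both} exist for every $q\ge3$.

\begin{remark}
Theorem~\ref{thm:all} fails for $q=2$, $n=4$, $m=6$. Give each user a different pair of nodes, and split each secret independently into two additive shares. This attains the bound $C=12$ of Theorem~\ref{thm:lower}.

Now suppose that a weakly secure DSSP has $C=12$ and $\SO=1$. The inequality $\sum_j1/\binom4{|D_j|}\le1$ forces the $D_j$ to be the six pairs, so each user downloads two bits. The decoding map $\F_2^6\to\F_2^6$ is onto, hence bijective, so the stored bits are independent and uniform. Each bit downloaded by user $j$ is visible to another user, and so is independent of $s_j$. Hence $s_j$ is the sum of its two bits plus a constant. Complementing all six stored bits then changes no secret, which contradicts bijectivity.
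\end{remark}

\section{Conclusion and Future Work}

When $(q-1)\nmid k$, the storage-optimal protocol of \cite{SM} can be replaced by sums of $k$ consecutive symbols with one multiplier at the wraparound. A telescoping identity inverts these sums, and weak secrecy follows because every other user misses a term. For $q\ge3$, a suitable access structure attains the storage and communication optima together for every feasible $m\ge2$. We leave open for which $n$ and $m$ this is possible over $\F_2$.

\begin{thebibliography}{13}

\bibitem{shamir}
A.~Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, no.~11, pp.~612--613, 1979.

\bibitem{blakley}
G.~R. Blakley, ``Safeguarding cryptographic keys,'' in \emph{Proc. National Computer Conference}, vol.~48, 1979, pp.~313--317.

\bibitem{SM}
M.~Soleymani and H.~Mahdavifar, ``Distributed multi-user secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~1, pp.~164--178, 2021. Statement numbers refer to arXiv:1801.04384.

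\bibitem{KMM}
A.~Khalesi, M.~Mirmohseni, and M.~A. Maddah-Ali, ``The capacity region of distributed multi-user secret sharing,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~3, pp.~1057--1071, 2021.

\bibitem{CALK}
R.~Chigullapally, H.~Athi, V.~Lalitha, and N.~Karamchandani, ``On distributed multi-user secret sharing with multiple secrets per user,'' arXiv:2312.15763.

\bibitem{WLK}
J.~Wu, N.~Liu, and W.~Kang, ``The capacity region of distributed multi-user secret sharing under the perfect privacy condition,'' arXiv:2302.03920, 2023.

\bibitem{KM}
D.~J. Kleitman and E.~C. Milner, ``On the average size of the sets in a Sperner family,'' \emph{Discrete Math.}, vol.~6, pp.~141--147, 1973.

\bibitem{lubell}
D.~Lubell, ``A short proof of Sperner's lemma,'' \emph{J. Combin. Theory}, vol.~1, no.~2, p.~299, 1966.

\bibitem{GH}
C.~Greene and A.~J.~W. Hilton, ``Some results on Sperner families,'' \emph{J. Combin. Theory Ser. A}, vol.~26, pp.~202--209, 1979.

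\bibitem{sperner}
E.~Sperner, ``Ein Satz \"uber Untermengen einer endlichen Menge,'' \emph{Math. Z.}, vol.~27, pp.~544--548, 1928.

\bibitem{hall}
P.~Hall, ``On representatives of subsets,'' \emph{J. London Math. Soc.}, vol.~10, pp.~26--30, 1935.

\bibitem{HS}
D.~Hershkowitz and H.~Schneider, ``Ranks of zero patterns and sign patterns,'' \emph{Linear Multilinear Algebra}, vol.~34, pp.~3--19, 1993.

\end{thebibliography}
\end{document}
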